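\documentclass[11pt, oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\title{A Note on the Approximability of the Ratio of\\ Non-Monotone Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the approximability of minimizing (or maximizing) the ratio of two arbitrary non-negative submodular functions on $n$ elements: a deterministic polynomial time algorithm achieves ratio $4n$, and no randomized algorithm with polynomially many queries achieves ratio $o(n)$. More generally, $\gamma^{\Theta(n/\gamma)}$ queries are necessary and sufficient for ratio $\gamma$, for all $\gamma$ between a constant and a constant fraction of $n$.
\end{abstract}

Let $E$ be a ground set with $n$ elements. We call $f:2^{E}\rightarrow\mathbb{R}_{\geq 0}$ \emph{submodular} when $f(S)+f(T)\geq f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq E$. This note concerns the optimization of $h(S)=f(S)/g(S)$ over $S\subseteq E$, where $f$ and $g$ are non-negative submodular functions given by value oracles, neither of them identically zero. We put $h(S)=\infty$ if $g(S)=0<f(S)$, and we exclude the sets on which both functions vanish. No monotonicity is assumed, so the problem includes undirected and directed sparsest cut with general demands.

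For monotone $f$ and $g$, Bai et al.~\cite{bai} gave an $O(\sqrt{n}\log n)$-approximation and a nearly matching lower bound. To our knowledge the general case has remained open. A lower bound of $\Omega(\sqrt{n/\log n})$ follows from submodular sparsest cut~\cite{svitkina}, and an upper bound of $O(n^{2})$ is implicit in~\cite{devanur}. When both functions vanish on $\emptyset$ and $E$, the problem is a containment problem for their base polytopes. The recent $\Theta(n/\log n)$ bound for containment of convex bodies~\cite{eisenbrand} does not decide it, because the algorithm there needs the centroid of the inner body to be the origin, and the hardness result concerns general bodies.

The theorem below closes the gap. Among the four ways of choosing $f$ and $g$ to be submodular or supermodular in the minimization problem, this was the one left undecided. If $f$ is submodular and $g$ is supermodular, then $f-\lambda g$ is submodular for $\lambda\geq0$, and one can search over $\lambda$. If both are supermodular, Li~\cite{li} proved that polynomially many queries give no bounded ratio. The hidden set argument of~\cite{li} also rules out a bounded ratio for supermodular $f$ and $g\equiv 1$: take $f(S)=(|S|-n/2)^{2}+1+\varepsilon$, and lower it by $1$ at one unknown set of size $n/2$.

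Our lower bound builds on the two constructions in~\cite{li}. The first takes the indistinguishable functions of~\cite{svitkina,goemans,bai} and enlarges their ratio by a cancellation at the hidden set. The second hides a perturbation in the slack of a function that depends only on cardinality. We perform a cancellation inside a product of two such functions, and we use slack to restore submodularity.

\begin{theorem}
The following statements hold for both minimizing and maximizing the ratio of two non-negative submodular functions.
\begin{enumerate}
\item[(i)] For every integer $1\leq k\leq n$, there is a deterministic $4\lceil n/k\rceil$-approximation algorithm that uses $(3n/k)^{2k}\cdot n^{O(1)}$ queries and arithmetic operations.
\item[(ii)] Let $1\leq\gamma\leq n/2^{15}$. For every randomized algorithm that makes at most $Q$ queries, there is an instance with strictly positive $f$ and $g$ on which it returns a $\gamma$-approximate solution with probability at most $4(Q+1)\cdot\gamma^{-n/(2^{19}\gamma)}$.
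\end{enumerate}
Consequently, for large $n$ and $8\leq\gamma\leq n/2^{15}$, the query complexity of $\gamma$-approximation is $\gamma^{\Theta(n/\gamma)}$. In particular, ratio $\varepsilon n$ is achievable in polynomial time for every fixed $\varepsilon>0$ and large $n$, while ratio $o(n)$ requires superpolynomially many queries.
\end{theorem}

\begin{proof}
Maximizing $f/g$ is the same as minimizing $g/f$, so we only treat minimization. The last assertions follow from (ii) and from (i) with $k=\lceil 8n/\gamma\rceil$, because $(n/\gamma)\log\gamma$ is at least $\log n$ for $8\leq\gamma\leq n$, and is $\omega(\log n)$ if in addition $\gamma=o(n)$.

\medskip
We begin with (i). As in~\cite{devanur}, we write the optimal set using unions and intersections of constrained minimizers of $f$. The improvement comes from penalizing their size. For $\tau\geq 0$ let $f_{\tau}(T)=f(T)+\tau|T|$, and for $X\subseteq E$ let $T_{X}(\tau)$ be the inclusion-wise smallest minimizer of $f_{\tau}$ over the sets $T\supseteq X$. It exists because the minimizers are closed under intersection. Define $\bar T_{Y}(\tau)$ in the same way for the non-negative submodular function $\bar f(T)=f(E\setminus T)$. For disjoint $X$ and $Y$, fix a minimizer $W_{X,Y}$ of $f$ over $X\subseteq W\subseteq E\setminus Y$. The algorithm returns a set of least ratio in the family
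\begin{align*}
\mathcal{F}=\big\{T_{X}(\tau),\ E\setminus\bar T_{Y}(\tau),\ W_{X,Y}\ :\ |X|\leq k,\ |Y|\leq k,\ \tau\geq 0\big\}.
\end{align*}

We need the standard monotonicity of parametric minimizers~\cite{topkis},
\begin{align}\label{eq:nested}
T_{X}(\tau)\subseteq T_{X'}(\tau')\qquad\text{whenever $X\subseteq X'$ and $\tau\geq\tau'$.}
\end{align}
Indeed, if we call these two sets $T$ and $T'$, then
\begin{align*}
f_{\tau}(T)-f_{\tau}(T\cap T')\geq f_{\tau'}(T)-f_{\tau'}(T\cap T')\geq f_{\tau'}(T\cup T')-f_{\tau'}(T')\geq 0.
\end{align*}
So $T\cap T'\supseteq X$ is also a minimizer of $f_\tau$, which gives $T\subseteq T'$. Moreover, $T_{X}(\tau)$ does not change when $\tau$ is increased slightly, since it is the unique minimizer of least cardinality, and $T_X(\tau)=X$ for $\tau>f(X)$.

By \eqref{eq:nested}, the sets $T_{X}(\tau)$ for a fixed $X$ form a chain from $X$ to $T_X(0)$, as in the theory of principal partitions~\cite{fujishige}. The chain is found by the usual breakpoint search~\cite{eisner}. Given two members $P\subsetneq P'$, compute $T_{X}(\tau)$ at the value $\tau$ with $f_{\tau}(P)=f_{\tau}(P')$. Either the result lies strictly between $P$ and $P'$, or both sets minimize $f_\tau$ and they are consecutive in the chain. Thus each chain takes $O(n)$ such computations. There are at most $(3n/k)^{k}$ sets of size at most $k$, and submodular functions can be minimized in strongly polynomial time~\cite{iwata,schrijver}. This gives the stated running time.

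Now let $S$ be an optimal solution, so that $g(S)>0$. We label the elements by
\begin{align*}
b_{v}=\min\{\tau\geq 0: v\notin T_{S}(\tau)\}\quad(v\notin S),\qquad
a_{u}=\min\{\tau\geq 0: u\notin \bar T_{E\setminus S}(\tau)\}\quad(u\in S).
\end{align*}
The function $\ell(\tau)=\min_{T\supseteq S}\{f(T)+\tau|T\setminus S|\}$ is continuous and piecewise linear, with right derivative $|T_{S}(\tau)\setminus S|=|\{v\notin S: b_v>\tau\}|$. It satisfies $\ell(0)\geq 0$, and $\ell(\tau)=f(S)$ for large $\tau$. Integrating the derivative, and doing the same for $\bar f$ and $E\setminus S$, we obtain
\begin{align}\label{eq:labels}
\sum_{v\notin S}b_{v}\leq f(S),\qquad \sum_{u\in S}a_{u}\leq f(S).
\end{align}

Let $m=\lceil n/k\rceil$. List $S$ in non-increasing order of labels and cut the list into consecutive blocks $X_{1},\ldots,X_{m}$, filling each block with $k$ elements before starting the next. The final blocks may be empty. Cut $E\setminus S$ into $Y_{1},\ldots,Y_{m}$ in the same way. Put $\tau_{i}=\frac1k\sum_{v\in Y_{i}}b_{v}$ and $\sigma_{i}=\frac1k\sum_{u\in X_{i}}a_{u}$, and consider the following members of $\mathcal{F}$:
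\begin{align*}
T_{i}=T_{X_{i}}(\tau_{i}),\qquad U_{i}=E\setminus\bar T_{Y_{i}}(\sigma_{i}),\qquad W_{i}=W_{X_{i},Y_{i}}.
\end{align*}
Comparing each minimizer with $S$ or $E\setminus S$ shows that
\begin{align*}
f(T_{i})\leq f(S)+\tau_{i}|S|,\qquad f(U_{i})\leq f(S)+\sigma_{i}|E\setminus S|,\qquad f(W_{i})\leq f(S).
\end{align*}
Together with \eqref{eq:labels}, this gives
\begin{align}\label{eq:cost}
\sum_{i=1}^{m}\big(f(T_{i})+f(U_{i})+f(W_{i})\big)\leq\Big(3m+\frac nk\Big)f(S)\leq 4m\cdot f(S).
\end{align}

If $v\in Y_{j}$ with $j>i$, then $Y_{i}$ is full and $b_{v}\leq\tau_{i}$. Hence $v\notin T_{S}(\tau_{i})$, and $v\notin T_{i}$ by \eqref{eq:nested}. So $T_{i}$ contains $X_{i}$ and avoids $Y_{j}$ for all $j>i$. Symmetrically, $U_{i}$ avoids $Y_{i}$ and contains $X_{j}$ for all $j>i$. Define
\begin{align*}
Z_{m}=W_{m},\qquad Z_{i}=(W_{i}\cap T_{i})\cup(U_{i}\cap Z_{i+1})\quad(1\leq i<m).
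\end{align*}
By downward induction, $Z_{i}$ contains $X_{j}$ and avoids $Y_{j}$ for all $j\geq i$, and therefore $Z_{1}=S$. Each of the $3m$ sets occurs at most once in this formula. Since $g$ is non-negative and submodular, both $g(P\cup P')$ and $g(P\cap P')$ are at most $g(P)+g(P')$, so
\begin{align}\label{eq:gain}
g(S)\leq\sum_{i=1}^{m}\big(g(T_{i})+g(U_{i})+g(W_{i})\big).
\end{align}
In particular $g$ is positive somewhere on $\mathcal F$, and the ratio $\mu$ found by the algorithm is finite. We have $\mu\cdot g(P)\leq f(P)$ for every $P\in\mathcal{F}$. Now \eqref{eq:cost} and \eqref{eq:gain} yield $\mu\cdot g(S)\leq 4m\cdot f(S)$, which proves (i).

\medskip
We turn to (ii). Let $t$ be the least integer with $t^{7}>10\gamma$, and let $k=\lfloor n/(24t^{7})\rfloor$. Then $t\geq 2$ and $t^{7}\leq 1280\gamma$, so $k\geq\max\{1,n/(61440\gamma)\}$ and
\begin{align}\label{eq:params}
t^{k}\geq\gamma^{k/7}\geq\gamma^{n/(2^{19}\gamma)}.
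\end{align}
Set $\beta=kt$, $K=kt^{2}$ and $\alpha=kt^{4}$, which satisfy $k\leq\beta\leq K$ and $K+\beta\leq\alpha$. Let
\begin{align*}
\varphi(j)=\sum_{i=0}^{j-1}\max\Big\{1,\,2-\frac{i}{2K}\Big\},
\end{align*}
a concave function with $\varphi(0)=0$ and increments in $[1,2]$. For integers $x,y\geq0$, define
\begin{align*}
p&=\min\big\{\alpha,\,y+\min\{x,\beta\}\big\}, & r&=p-s,\\
s&=\min\big\{\alpha,\,y+\min\{x,k\}\big\}, & \theta&=\min\{1,\,y/K\},\\
z&=\varphi\big(\min\big\{2\alpha,\,y+\min\{x,\beta\}\big\}\big), & d&=(1-\theta)\,r.
\end{align*}
We have $0\leq r\leq\beta$. For $y\leq K$ the cap $\alpha$ has no effect, so $r$ equals $\rho(x)=\min\{x,\beta\}-\min\{x,k\}$. It follows that $d=(1-\theta)\rho(x)$ for all $x$ and $y$. Using primes for the same quantities at a second point $(x',y')$, we define
\begin{align*}
\Phi(x,y;x',y')=pp'-(1-\theta\theta')\,rr'+\frac{2}{t}\,zz'.
\end{align*}
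The second term is the cancellation and the third term is the slack. With $w=p-d=(1-\theta)s+\theta p$, expanding the products gives two other expressions,
\begin{align}
\Phi&=s'p+(1-\theta')r's+\theta'r'w+\frac2t\,z'z,\label{eq:same}\\
\Phi&=pp'-dr'-rd'+dd'+\frac2t\,zz'.\label{eq:mixed}
\end{align}
By \eqref{eq:same}, $\Phi$ is non-negative. Fix disjoint sets $E_{1},E_{2}\subseteq E$ of size $12kt^{7}$ each. For $R\subseteq E_{1}\cup E_{2}$, our instance is
\begin{align*}
f_{R}(S)=1+\Phi\big(|A\cap R|,|A\setminus R|;\,|B\cap R|,|B\setminus R|\big),\qquad g=f_{\emptyset},
\end{align*}
where $A=S\cap E_{1}$ and $B=E_{2}\setminus S$.

We verify that every $f_{R}$ is submodular, that is,
\begin{align*}
f_{R}(S\cup\{u,v\})-f_{R}(S\cup\{u\})-f_{R}(S\cup\{v\})+f_{R}(S)\leq 0
\end{align*}
for distinct $u,v\notin S$. Adding an element of $E_{1}$ to $S$ enlarges $A$, adding an element of $E_{2}$ shrinks $B$, and other elements have no effect. Write $\Delta_{x}$ and $\Delta_{y}$ for forward differences. As $\Phi$ is symmetric in its two points, it suffices to check two conditions:
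\begin{enumerate}
\item[(a)] $\Delta_{x}\Delta_{x}\Phi$, $\Delta_{y}\Delta_{y}\Phi$ and $\Delta_{x}\Delta_{y}\Phi$ are non-positive;
\item[(b)] every second difference of $\Phi$ in one unprimed and one primed variable is non-negative.
\end{enumerate}

For (a) we use \eqref{eq:same}. Each of $p$, $s$ and $z$ is a non-decreasing concave function of $y+\min\{x,c\}$ for an integer $c$, so its three second differences are non-positive. Only $w$ remains. For fixed $y$ it is a convex combination of $s$ and $p$, so $\Delta_{x}\Delta_{x}w\leq 0$. Since $w=p-(1-\theta)\rho(x)$ and $1-\theta$ is convex in $y$, we also have $\Delta_{y}\Delta_{y}w\leq 0$. The same formula gives
\begin{align*}
\Delta_{x}\Delta_{y}w\leq\Delta_{y}\theta\cdot\Delta_{x}\rho\leq
\begin{cases}
1/K & \text{if $x<\beta$ and $y<K$,}\\
0 & \text{otherwise.}
\end{cases}
\end{align*}
In the first case $x+y+2\leq 2K$, so $\Delta_{x}\Delta_{y}z=-1/(2K)$. Furthermore $z'\geq\min\{y',K\}=t\beta\theta'\geq t\theta'r'$. Hence
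\begin{align*}
\Delta_{x}\Delta_{y}\Phi\leq\frac{\theta'r'}{K}-\frac{z'}{tK}\leq 0,
\end{align*}
and (a) holds.

For (b), let $\Delta$ denote the change under a unit step in the chosen variable of each point. By \eqref{eq:mixed}, the second difference equals $M+\frac2t\Delta z\,\Delta z'$, where
\begin{align*}
M=\Delta p\,\Delta p'-\Delta d\,\Delta r'-\Delta r\,\Delta d'+\Delta d\,\Delta d'.
\end{align*}
We always have $\Delta p,\Delta s\in\{0,1\}$ and $\Delta z\geq 0$. Thus (b) is immediate if either step leaves both $r$ and $d$ unchanged. The other steps are of three types.
\begin{enumerate}
\item[I.] A step in $x$. Here $\Delta d=(1-\theta)\Delta r$, so $\Delta r\neq0$. If $\Delta s=1$, then $x<k$ and $r$ would stay zero. Hence $(\Delta p,\Delta r,\Delta d)=(1,1,1-\theta)$.
\item[II.] A step in $y$ with $y<K$. Here $(\Delta p,\Delta r,\Delta d)=(1,0,-\delta)$, where $\delta=\rho(x)/K\in[0,1/t]$.
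\item[III.] A step in $y$ with $y\geq K$. Here $d$ stays zero and $\Delta p\leq\Delta s$. Hence $(\Delta p,\Delta r,\Delta d)=(0,-1,0)$, and $y<\alpha$ because $\Delta s=1$.
\end{enumerate}
The values of $M$ are as follows, with rows for the unprimed step and columns for the primed step:
\begin{align*}
\begin{array}{c|ccc}
 & \mathrm{I} & \mathrm{II} & \mathrm{III}\\ \hline
\mathrm{I} & \theta\theta' & 1+\theta\delta' & 1-\theta\\
\mathrm{II} & 1+\theta'\delta & 1+\delta\delta' & -\delta\\
\mathrm{III} & 1-\theta' & -\delta' & 0
\end{array}
\end{align*}
The only entries that can be negative pair type II with type III, and they are at least $-1/t$. A step of either type increases $y$ from a value below $\alpha$, so it stays within the cap $2\alpha$ and has $\Delta z\geq 1$. The slack term then contributes at least $2/t$. This proves (b), so $f_{R}$ and $g$ are positive and submodular.

Now let $R$ consist of a uniformly random $\alpha$-element subset of $E_{1}$ together with one of $E_{2}$. At $S^{*}=(E_{1}\cap R)\cup(E_{2}\setminus R)$ we have $x=x'=\alpha$ and $y=y'=0$, so
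\begin{align*}
f_{R}(S^{*})=1+\beta^{2}-(\beta-k)^{2}+\frac2t\,\varphi(\beta)^{2}\leq 2k\beta+\frac{8\beta^{2}}{t}=10k^{2}t.
\end{align*}
Since $g(S^{*})\geq\alpha^{2}=k^{2}t^{8}$, it follows that
\begin{align}\label{eq:gap}
\min_{S}\frac{f_{R}(S)}{g(S)}\leq\frac{10}{t^{7}}<\frac1\gamma.
\end{align}

It remains to show that $R$ stays hidden. Fix a set $S$, let $x=|A\cap R|$ and $y=|A\setminus R|$, and consider the two bad events
\begin{align*}
\mathcal{E}_{1}=\{x>k\text{ and }y<K\},\qquad \mathcal{E}_{2}=\{x>\beta\text{ and }y<2\alpha-\beta\}.
\end{align*}
Outside $\mathcal{E}_{1}$ we have $d=0$. Outside $\mathcal{E}_{2}$ we have $p=\min\{\alpha,|A|\}$ and $z=\varphi(\min\{2\alpha,|A|\})$. These are also the values for $R=\emptyset$. By \eqref{eq:mixed}, $f_{R}(S)=g(S)$ unless one of these events, or one of the two corresponding events for $B$, occurs.

Any $j$ given elements of $E_{1}$ all belong to $R$ with probability at most $q^{j}$, where $q=\alpha/|E_{1}|=1/(12t^{3})$. Fix subsets $A_{1},A_{2}\subseteq A$ of sizes $\min\{|A|,2K\}$ and $\min\{|A|,2\alpha\}$. The event $\mathcal{E}_{1}$ implies $|A_{1}\cap R|\geq k$, and $\mathcal{E}_{2}$ implies $|A_{2}\cap R|\geq\beta$. Using $\binom{a}{j}\leq(3a/j)^{j}$, we get
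\begin{align*}
\Pr[\mathcal{E}_{1}]\leq\binom{2K}{k}q^{k}\leq(2t)^{-k},\qquad
\Pr[\mathcal{E}_{2}]\leq\binom{2\alpha}{\beta}q^{\beta}\leq 2^{-kt}.
\end{align*}
Both bounds are at most $t^{-k}$, and the same holds for $B$. Hence $\Pr[f_{R}(S)\neq g(S)]\leq 4t^{-k}$.

Finally, fix the random bits of the algorithm and run it on the instance $(g,g)$. Its queries and its output form a list of at most $Q+1$ sets that does not depend on $R$. With probability at least $1-4(Q+1)t^{-k}$, the functions $f_{R}$ and $g$ agree on the whole list. In that event the run on $(f_{R},g)$ is identical and returns a set of ratio $1$, which by \eqref{eq:gap} is not a $\gamma$-approximate solution. Averaging over the random bits, we find a choice of $R$ for which the algorithm succeeds with probability at most $4(Q+1)t^{-k}$. Statement (ii) now follows from \eqref{eq:params}.
\end{proof}

\end{document}
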